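# Optimal Performance of Test Supermartingales with Few Updates for Bernoulli Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Bernoulli trials, a test supermartingale with a suitably tuned constant test factor reproduces the Chernoff-Hoeffding test. One whose factor changes after every trial can reproduce the exact test. We determine what is possible when the factor changes at most $K$ times. Let $e^{-\alpha}$ be the significance level. Let $\gamma$ be the smallest median distance from the success probability to a lower confidence bound obtained from the final values of such supermartingales, measured in standard deviations in the limit of many trials. If the changes are scheduled in advance, then $\gamma^2=2\alpha-K(1-\alpha^{-1/K})+O(1)$, uniformly in $K\ge1$ and $\alpha\ge1$. If their times may depend on the data, then $\gamma^2=2\alpha-(1+o(1))K\Psi^{-1}(\log(\alpha)/K)$ as $\alpha\to\infty$, uniformly in $K$, for an explicit power series $\Psi$. The constructions require the level and the number of trials to be known beforehand. We obtain corresponding formulas for the expected $\log(p)$-value at a given success frequency bounded away from $0$ and $1$, for supermartingales tuned to that frequency.

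## I. Introduction

Bell tests and randomness certification call for extremely small significance levels, and for an analysis that remains valid when trials depend on their predecessors. Test supermartingales [1, 2] meet both needs. One multiplies a test factor for each trial and rejects at level $a$ if the product reaches $1/a$. The factor may be recomputed between trials. In the probability-based ratio (PBR) method for Bell tests [3], this involves a numerical optimization, so it is natural to keep each factor for a long block of trials.

Wills, Knill, Coakley and Zhang [4] measured the performance of this approach on $n$ Bernoulli trials. Their figure of merit for a confidence bound is its endpoint deviation, in units of the standard deviation. With $\alpha=\log(1/a)$ and $n$ large, the squared deviation is $2\alpha$ for the Chernoff-Hoeffding (CH) test [5] and $2\alpha-\log\alpha+O(1)$ for the exact test. For their PBR supermartingale it grows with $n$. For known $n$, they proposed training on a fraction $\lambda$ of the trials and then changing the factor once. The resulting deviation is typically bounded in $n$, but exceeds that of the CH test by a factor of at least $1/\sqrt{1-\lambda}$.

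Supermartingale confidence intervals have since been developed extensively under the name of testing by betting [6]. Voráček and Orabona [7] improved on the classical bounds by repeatedly retuning the bet to the evidence still needed. Koning and van Meer [8] showed that any test with a fixed horizon is reproduced by its conditional rejection probabilities. Martinez-Taboada and Ramdas [9] attained the Gaussian benchmark for bounded means, and Refs. [10, 11] optimize bets for a given horizon. These constructions are free to change the factor after every trial. We know of no earlier lower bounds on the endpoint deviation in terms of the number of changes.

Here we determine how much of the exact test's advantage $\log\alpha$ can be recovered with $K$ changes, which we call updates. Up to a constant, this advantage is the integral of $1/(1-\lambda+1/\alpha)$ over the elapsed fraction $\lambda$ of the experiment. We show that in the limit of many trials, the best supermartingale with a given update schedule recovers the corresponding lower Riemann sum, up to an absolute constant. Thus $K\le\alpha$ equally spaced updates recover only $\log K+O(1)$, while the best schedule recovers $K(1-\alpha^{-1/K})+O(1)$. For one update at a fixed fraction of the experiment, as in Ref. [4], the optimal squared deviation is $2\alpha-1+o(1)$ as $\alpha\to\infty$.

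We also solve the problem, to leading order in the recovered amount, when the update times depend arbitrarily on the data. This freedom is valuable. For fixed $K$ and large $\alpha$, each update then recovers $(2+o(1))\log\log\alpha$. All our lower bounds hold even if the supermartingales are designed with knowledge of the true success probability. The constructions do not use this knowledge.

The proofs condition on the total number of successes. The trials then form a shuffled deck of red and black cards, for which optimal unrestricted gambling is classical (Ref. [12], Ch. 6). Our scheduled construction is a blockwise version of the retuning idea of Ref. [7], and similar state-dependent tilting is used in rare-event simulation [13]. Two other ingredients have precedents in different problems: time grids that accumulate at the horizon in discrete hedging [14], and resetting a diffusion at a threshold in event-triggered control [15].

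Sect. II fixes the notation, and Sect. III describes the tests. The results for $p$-values are in Sect. IV and those for confidence intervals in Sect. V. Sect. VI concludes. The theorems of Sects. IV and V are proven in the Appendix.

## II. Basic Concepts

The trial outcomes are $B_1,\dots,B_n\in\{0,1\}$, with partial sums $S_i$. We write $\nu_x$ for the Bernoulli distribution with mean $x$, $\mathrm{KL}(x|y)$ for the Kullback-Leibler divergence of $\nu_x$ from $\nu_y$, and $\operatorname{logit}x=\log(x/(1-x))$. The standard normal distribution function is $\Phi$. For $0<\varphi<1$, the extended null $\overline{\mathcal B_\varphi}$ states that every trial has success probability at most $\varphi$ conditional on the past.

We consider products
$$
T_i=\prod_{k=0}^{i-1}\frac{\nu_{X_k}(B_{k+1})}{\nu_\varphi(B_{k+1})},\tag{1}
$$
where the *forecast* $X_k\in[0,1]$ is a function of $B_1,\dots,B_k$. If all forecasts are at least $\varphi$, then $T$ is a test supermartingale for $\overline{\mathcal B_\varphi}$, and $1/T_n$ is a $p$-value. The level-$a$ test rejects when $T_n\ge1/a$.

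The form of Eq. 1 is no restriction. Any valid factor $F\ge0$ satisfies $\varphi F(1)+(1-\varphi)F(0)\le1$, so it is bounded above by $\nu_x/\nu_\varphi$ with $x=\varphi F(1)$. Our impossibility results also allow forecasts below $\varphi$, so they cover supermartingales that are valid only for i.i.d. trials with distribution $\nu_\varphi$.

An *update* occurs at time $i$ if $X_i\ne X_{i-1}$. We distinguish two classes.

- $T$ has $K$ *scheduled* updates if updates occur only at $K$ or fewer times chosen before the experiment. We write a schedule as $0=n_0<n_1<\dots<n_K<n_{K+1}=n$.
- $T$ has $K$ *free* updates if at most $K$ updates occur on every sequence of outcomes.

Forecasts and schedules may depend on $n$, $\varphi$ and $a$. Rejecting as soon as $T_i$ reaches $1/a$ amounts to one additional free update, which sets the forecast to $\varphi$.

The results for free updates involve
$$
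\Psi(v)=\sum_{k\ge1}\frac{v^k}{k\,(2k-1)!!}=v+\frac{v^2}{6}+\frac{v^3}{45}+\cdots,\qquad G_K(L)=K\,\Psi^{-1}(L/K).\tag{2}
$$
We have $G_K(L)\sim2K\log(L/K)$ as $L/K\to\infty$, and $G_K(L)\sim L$ as $L/K\to0$.

## III. Bernoulli Tests with Few Updates

The two benchmarks of Ref. [4] are extreme cases of Eq. 1. If $x>\varphi$ solves $n\mathrm{KL}(x|\varphi)=\alpha$, the constant forecast $x$ rejects exactly when $S_n\ge nx$. This is the CH test. At the other extreme, the martingale $\mathbb P_\varphi(S_n\ge s\mid B_1,\dots,B_i)/\mathbb P_\varphi(S_n\ge s)$ gives the exact test with critical value $s$.

Given a schedule, the *retargeted test* starts a new CH test at each scheduled time. At time $n_j$, let $A_j=\alpha-\log T_{n_j}$ be the evidence still needed. For the next block, use the forecast $x>\varphi$ that solves
$$
(n-n_j)\,\mathrm{KL}(x|\varphi)=A_j.\tag{3}
$$
If there is no such $x$, in particular if $A_j\le0$, use $\varphi$. This defines a test supermartingale for $\overline{\mathcal B_\varphi}$. As in Ref. [7], retuning does no harm.

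**Lemma 1.** *For every schedule, the retargeted test rejects whenever the CH test does.*

*Proof.* Consider the $N$ trials after time $n_j$, and let $R$ be their success frequency. We claim that either $A_j\le0$, or both $R>\varphi$ and $N\mathrm{KL}(R|\varphi)\ge A_j$. This holds for $j=0$ if the CH test rejects. The first alternative persists once it holds.

Keeping a forecast $x>\varphi$ to the end adds
$$
N\left(R\log\frac x\varphi+(1-R)\log\frac{1-x}{1-\varphi}\right)
$$
to $\log T$. This expression increases with $R$ and equals $N\mathrm{KL}(x|\varphi)$ at $R=x$. It is at most $N\mathrm{KL}(R|\varphi)$, and is non-positive for $R\le\varphi$.

In the second alternative, Eq. 3 has a solution $x\le R$, so keeping $x$ would add at least $A_j$. For the last block this proves rejection. For an earlier block, keeping $x$ beyond time $n_{j+1}$ would add at least $A_{j+1}$, which gives the claim for $j+1$. ∎

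## IV. Comparison of $p$-Values

Conditional on $S_n=nt$, all orderings of i.i.d. trials are equally likely. We denote this distribution by $\mathbb P^t$, and define
$$
\mathrm{Gap}(T)=\mathbb E^t(\log T_n)-n\mathrm{KL}(t|\varphi).
$$
For $t>\varphi$, this is the mean advantage of $T$ over the CH $\log(p)$-value. Ref. [4] found the advantage to be $\frac12\log n+O(1)$ for the exact $p$-value and $-\frac12\log n+O(1)$ for the PBR $p$-value.

In this section $T$ may be tuned to $t$, as the two benchmark supermartingales are tuned to their critical values. We do not claim that one supermartingale attains the optimum for all $t$ at once. Fix $\epsilon>0$, and let $t\in[2\epsilon,1-2\epsilon]$ with $nt$ an integer.

**Theorem 2.** *Among supermartingales with the schedule $(n_j)$,*
$$
\max\mathrm{Gap}(T)=\frac12\sum_{j=0}^{K-1}\frac{n_{j+1}-n_j}{n-n_j}+O\!\left(\frac1{n-n_K}\right).
$$
*Among all supermartingales with $K\ge1$ scheduled updates, the maximum is $\frac K2(1-n^{-1/K})+O(1)$. The implied constants depend only on $\epsilon$.*

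Provided the last block is long, a scheduled update is therefore worth at most $1/2$ in $\log(p)$-value. It comes close to this when the preceding block uses nearly all the trials that were left.

**Theorem 3.** *Among supermartingales with $K$ free updates, as $n\to\infty$,*
$$
\sup\mathrm{Gap}(T)=\left(\tfrac12+o(1)\right)G_K(\log n),
$$
*uniformly in $K\ge1$ and $t\in[2\epsilon,1-2\epsilon]$. For fixed $K$, this is $(K+o(1))\log\log n$.*

Both optima are taken over all forecasts in $[0,1]$, so they refer to the null $\nu_\varphi$. The confidence bounds constructed in the next section use only forecasts of at least $\varphi$, and are valid for the extended nulls.

## V. Comparison of Confidence Intervals

Suppose a supermartingale $T^\varphi$ is given for each $n$ and $\varphi$. The level-$a$ confidence lower bound is $\varphi_a=\inf\{\varphi:T_n^\varphi<1/a\}$, with $\inf\emptyset=1$. We evaluate it on i.i.d. trials with fixed success probability $\theta\in(0,1)$. Following Ref. [4], the true endpoint deviation is
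$$
\tilde\gamma=(\theta-\varphi_a)/\sigma,\qquad\sigma=\sqrt{\theta(1-\theta)/n}.
$$
We say that the family *achieves* $\gamma\ge0$ if $\liminf_n\mathbb P_\theta(\tilde\gamma\le\gamma)\ge1/2$.

We denote the infimum of the achievable values by $\gamma_{\mathrm{sch},K}$ for $K$ scheduled updates and by $\gamma_{\mathrm{free},K}$ for $K$ free updates. For fractions $0=\lambda_0<\lambda_1<\dots<\lambda_K<\lambda_{K+1}=1$, we write $\gamma_{\boldsymbol\lambda}$ for the infimum with the schedule $n_j=\lfloor\lambda_jn\rfloor$, and we set
$$
g(\boldsymbol\lambda)=\sum_{j=0}^K\frac{\lambda_{j+1}-\lambda_j}{1-\lambda_j+1/\alpha}\ \le\ \log(1+\alpha).\tag{4}
$$

**Theorem 4.** *For all $\alpha\ge1$, $K\ge1$ and $\boldsymbol\lambda$,*
$$
\gamma_{\boldsymbol\lambda}^2=2\alpha-g(\boldsymbol\lambda)+O(1),\tag{5}
$$
$$
\gamma_{\mathrm{sch},K}^2=2\alpha-K(1-\alpha^{-1/K})+O(1),\tag{6}
$$
*with absolute implied constants. For fixed $K$ and $\alpha\to\infty$,*
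$$
\inf_{\boldsymbol\lambda}\gamma_{\boldsymbol\lambda}^2=2\alpha-K+o(1).\tag{7}
$$
*Retargeted tests attain all three expressions.*

The training strategy of Ref. [4] has one scheduled update. Its squared empirical endpoint deviation is asymptotically $(2\alpha+\kappa^2/\lambda)/(1-\lambda)$, where $\kappa$ is the standardized difference between the frequencies in the two parts of the experiment. Eq. 7 gives the best median performance possible with such an update. Part of the improvement comes from tuning to $a$, which the training strategy does not require.

**Theorem 5.** *As $\alpha\to\infty$ with $\theta$ fixed, uniformly in $K\ge1$,*
$$
\gamma_{\mathrm{free},K}^2=2\alpha-(1+o(1))\,G_K(\log\alpha).
$$

The table gives the leading behavior of the recovered amount $2\alpha-\gamma^2$ for large $\alpha$. The CH test recovers $0$, and the exact test recovers $\log\alpha$.

| Update times | $K$ fixed | $K\sim\log\alpha$ |
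|---|---|---|
| Equally spaced | $\log K+O(1)$ | $\log\log\alpha$ |
| Best fixed fractions | $K$ | $(1-1/e)\log\alpha\approx0.63\log\alpha$ |
| Free | $2K\log\log\alpha$ | $\Psi^{-1}(1)\log\alpha\approx0.86\log\alpha$ |

In particular, $o(\log\alpha)$ updates recover a vanishing fraction of the exact test's advantage, however they are timed.

## VI. Conclusion

For Bernoulli trials at high significance, the position of the best test supermartingale between the CH test and the exact test is determined by how often and when its factor changes. Equal blocks use the updates poorly. Blocks that shrink geometrically toward the end of the experiment are optimal among schedules up to the constant in Eq. 6, and triggering updates by the data does better still.

Our confidence results take the limit in $n$ first. Their error terms do not resolve the rate at which the exact test is approached when $a$ is fixed and $K\to\infty$. For free updates we have determined only the leading term of the recovered amount.

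## VII. Appendix

### A. Preliminaries

When bounding $T_n$ from above, we may assume that the forecasts lie in $(0,1)$. Indeed, replacing $X_i$ by $(1-n^{-2})X_i+n^{-2}/2$ preserves the update times and lowers $\log T_n$ by at most $O(1/n)$. The letters $c$ and $C$ denote positive constants that may change between occurrences. In Apps. A–C they may depend on $\epsilon$.

Let $N_i=n-i$, and let $R_i=(S_n-S_i)/N_i$ be the frequency among the remaining trials. Under $\mathbb P^t$, $R_i$ is determined by the past and is the success probability of the next trial. It is a martingale, with
$$
R_{i+1}-R_i=-(B_{i+1}-R_i)/(N_i-1).
$$
By Thm. 4 of Ref. [5], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. In particular, with $I=[\epsilon,1-\epsilon]$,
$$
\mathbb P^t(R_i\notin I)\le2e^{-2\epsilon^2N_i}.\tag{8}
$$

We measure the error of the forecast before and after a trial by
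$$
V_i=2N_i\mathrm{KL}(R_i|X_i),\qquad V_i'=2N_{i+1}\mathrm{KL}(R_{i+1}|X_i),\qquad\Delta_i=V_i'-V_i.
$$
Terms with the factor $N_n$ are zero. Unless there is an update, $V_{i+1}=V_i'$.

For $i<j$, expanding the divergences shows that
$$
N_j\mathrm{KL}(R_j|x)-N_i\mathrm{KL}(R_i|x)-\sum_{i<k\le j}\log\nu_x(B_k)
$$
does not depend on $x$. Comparing $x=X_k$ with $x=\varphi$ for each single trial gives
$$
\log T_i+N_i\mathrm{KL}(R_i|\varphi)=n\mathrm{KL}(R_0|\varphi)+\frac12\sum_{k<i}\Delta_k.\tag{9}
$$
If the forecast is $X$ throughout trials $i+1,\dots,j$, comparing $x=X$ with $x=R_i$ gives
$$
\frac12\sum_{i\le k<j}\Delta_k=N_j\mathrm{KL}(R_j|R_i)+\sum_{i<k\le j}\log\frac{\nu_X(B_k)}{\nu_{R_i}(B_k)}.\tag{10}
$$

We also use $\mathrm{KL}(x|y)\le(x-y)^2/(y(1-y))$ and, for $0<p<1$,
$$
R^{1-p}x^p+(1-R)^{1-p}(1-x)^p\le1-\tfrac12p(1-p)(x-R)^2.\tag{11}
$$
The latter holds because the left side has its maximum $1$ at $x=R$, and second derivative at most $-p(1-p)$.

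In the next lemma we drop the index $i$ and write $R'=R_{i+1}$. Expectations are under $\mathbb P^t$, given the past.

**Lemma 6.** *Let $R\in I$, let $N$ be sufficiently large, and put $z=(1+V)/N$.*

*(a) $\mathrm{KL}(R'|R)=O(N^{-2})$ and $\mathbb E\,\mathrm{KL}(R'|R)=\frac1{2N(N-1)}+O(N^{-3})$.*

*(b) $|\Delta|\le C(z+\sqrt z)$. If $V\le N$, then*
$$
\mathbb E\Delta=(1-V)/N+O(z^{3/2}),\qquad\mathbb E\Delta^2=4V/N+O(z^{3/2}).
$$

*(c) For $0<\kappa<1/2$ there is $C_\kappa\ge1$ such that, for $N\ge C_\kappa$,*
$$
\mathbb Ee^{\kappa V'}\le(1-1/N)e^{\kappa V}+C_\kappa/N.
$$
*If also $V\ge C_\kappa$, then $\mathbb Ee^{\kappa\Delta}\le1$.*

*Proof.* Part (a) follows by Taylor expansion in $R'-R$, whose variance is $R(1-R)/(N-1)^2$.

Put $\beta=\operatorname{logit}R-\operatorname{logit}X$. Eq. 10 for one trial reads
$$
\Delta=-V/N-2\beta(B-R)+2(N-1)\mathrm{KL}(R'|R).
$$
As a function of $\beta$, $V/N$ is convex and equals $R(1-R)\beta^2+O(|\beta|^3)$. Hence $V/N\ge c\min(\beta^2,|\beta|)$, and (b) follows.

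By Eq. 10, part (a), and Eq. 11 with $p=2\kappa$,
$$
\mathbb Ee^{\kappa\Delta}\le\exp\big(C/N-c_\kappa\min(V/N,1)\big).
$$
Here we used $(X-R)^2\ge c\min(\mathrm{KL}(R|X),1)$. The bound is at most $1-1/N$ once $V$ and $N$ exceed a constant. For smaller $V$, $e^{\kappa V}$ is bounded and the bound is $1+O(1/N)$. This proves (c). ∎

Finally, comparing coefficients in $\Psi'(v)=\sum_{k\ge0}v^k/(2k+1)!!$ gives, for $v\ge0$,
$$
(1-v)\Psi'+2v\Psi''=1,\qquad0\le\Psi''\le\Psi'/2,\qquad0\le\Psi'''\le\Psi'/4.\tag{12}
$$
It follows that $\Psi'\le1+\Psi/2$ and $\Psi'(v)=e^{v/2}\int_0^1e^{-vy^2/2}dy$. Thus $\log\Psi(v)\sim v/2$ as $v\to\infty$. Since $\Psi$ is convex and $\Psi(0)=0$, the function $G_K$ is concave and $\Psi^{-1}(L)\le G_K(L)\le L$. In particular, multiplying $L$ by $1+o(1)$ multiplies $G_K(L)$ by $1+o(1)$, uniformly in $K$.

### B. Log-$p$-Values with Scheduled Updates

*Proof of Thm. 2.* Put $y_j=n-n_j$. Given the past, the expected increase of $\log T$ in block $j$ is at most $(y_j-y_{j+1})\mathrm{KL}(R_{n_j}|\varphi)$, with equality for the forecast $R_{n_j}$.

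Let $e(N)=\mathbb E^t\mathrm{KL}(R_{n-N}|t)$, so $e(n)=0$. Since $\mathbb E^tR_i=t$, we have $\mathbb E^t\mathrm{KL}(R_{n_j}|\varphi)=\mathrm{KL}(t|\varphi)+e(y_j)$. The maximal gap is therefore
$$
\sum_{j=0}^K(y_j-y_{j+1})e(y_j)=\sum_{j=0}^{K-1}y_{j+1}\big(e(y_{j+1})-e(y_j)\big).
$$
By the martingale property, $e(N-1)-e(N)=\mathbb E^t\mathrm{KL}(R_{n-N+1}|R_{n-N})$. The conditional expectation of this divergence is always at most $(N-1)^{-2}$. Lem. 6(a) and Eq. 8 thus give
$$
e(N-1)-e(N)=\frac1{2N(N-1)}+O(N^{-3}).
$$
The $j$th term of the last sum is then $\frac12(1-y_{j+1}/y_j)+O(1/y_{j+1}-1/y_j)$. The errors telescope, which proves the first claim.

The ratios $y_{j+1}/y_j$ for $j<K$ have product at least $1/n$. By the arithmetic-geometric mean inequality, $\sum_{j<K}(1-y_{j+1}/y_j)\le K(1-n^{-1/K})$, and this bound increases with $K$. The real grid $y_j=n^{1-j/K}$ gives equality.

For a grid running from $n$ to $1$, the sum is $\int_1^ndy/\bar y$, where $\bar y$ is the least grid point not below $y$. Rounding the grid points up to integers and deleting repetitions raises $\bar y$ by at most $1$. This lowers the integral by at most $\int_1^ny^{-2}dy<1$. ∎

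### C. Log-$p$-Values with Free Updates

Fix an integer cutoff $1\le M<n$ and put
$$
L=\log(n/M),\qquad G=G_K(L),\qquad\Sigma=\sum_{i<n-M}\Delta_i,\qquad\tau_i=\sum_{k<i}\frac1{N_k}.
$$
Then $L-1\le\tau_{n-M}\le L$. Let $\Omega$ be the event that $R_i\in I$ for all $i<n-M$. A *run* is a stretch of trials between consecutive updates.

A *threshold rule* starts with $X_0=t$. When $V_i'$ reaches a fixed threshold, it sets $X_{i+1}=R_{i+1}$, provided that $i<n-M$, $0<R_{i+1}<1$, and its updates are not exhausted. We say that it then *collects* $V_i'$. Every run starts with $V=0$. By Eq. 9, $\log T_n-n\mathrm{KL}(t|\varphi)$ is therefore half the total collected.

**Lemma 7.** *Fix $0<\delta<1/3$.*

*(a) There is $\kappa>0$ such that, for all sufficiently large $L$ and $M$, all $K\ge1$, and all forecasts with $K$ free updates,*
$$
\mathbb P^t\big(\Omega,\ \Sigma\ge(1+\delta)G+y\big)\le e^{-\kappa y}\qquad(y\ge0).
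$$

*(b) If $M\ge L$, a threshold rule with at most $K$ updates collects at least $(1-2\delta)G$ with probability tending to $1$ as $L\to\infty$, uniformly in $K$, $M$ and $t$. Its threshold and its number of allowed updates depend only on $K$, $L$ and $\delta$.*

*Proof of (a).* Let $b=\Psi^{-1}(L/K)$, so $G=Kb$. We set all exponentials below to zero after a step that starts with $R_i\notin I$. By Markov's inequality, it suffices to show
$$
\log\mathbb E^t(e^{\kappa\Sigma};\Omega)\le\kappa(1+\delta)G.\tag{13}
$$
We do this in two cases, and use the smaller $\kappa$ in the conclusion.

*Large $b$.* Choose $\kappa<1/2$ with $2\kappa(1+\delta)>1$, and put $\rho=K/L$. Divide the first $n-M$ trials into $K+1$ runs, of which the last ones may be empty.

Consider a run from a stopping time $i$ to a stopping time $j$. By Lem. 6(c), the expected increment of $e^{\kappa V_k-\rho(\tau_k-\tau_i)}$ during the run is at most
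$$
C_\kappa(\tau_{k+1}-\tau_k)e^{-\rho(\tau_{k+1}-\tau_i)}.
$$
These bounds sum to at most $C_\kappa/\rho$. Optional stopping and $e^{\kappa V_i}\ge1$ give, conditional on the past at time $i$,
$$
\mathbb E\exp\Big(\kappa\sum_{i\le k<j}\Delta_k-\rho(\tau_j-\tau_i)\Big)\le1+C_\kappa/\rho.
$$
We use this for the first $K$ runs. The last run ends at a fixed time. Iterating Lem. 6(c) keeps the conditional mean of $e^{\kappa V}$ below the maximum of its initial value and $C_\kappa$, so this run contributes a factor of at most $C_\kappa$. Therefore
$$
\log\mathbb E^t(e^{\kappa\Sigma};\Omega)\le\log C_\kappa+K+K\log(1+C_\kappa\Psi(b)).
$$
Since $\log\Psi(b)\sim b/2$, Eq. 13 holds for all $b$ above some constant $b_0$.

*The case $b\le b_0$.* Constants may now depend on $b_0$. Define $f(v)=\Psi(v)/\Psi'(b)$ for $v\le b$, and continue $f$ linearly with slope $1$. Put $h(v)=\Psi''(\min(v,b))/\Psi'(b)$. By Eq. 12, $h$ is $\frac14$-Lipschitz and $f''\le h\le1/2$ almost everywhere. Consequently,
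$$
f(V')-f(V)\le f'(V)\Delta+\tfrac12h(V)\Delta^2+|\Delta|^3.
$$
Moreover,
$$
(1-v)f'(v)+2vh(v)\le1/\Psi'(b),
$$
because equality holds up to $b$ and the left side is non-increasing afterwards.

Let $v_0=\max(2b_0,C_{1/4})$ and $\kappa\le1/4$. If $V\le v_0$, Lem. 6(b) gives $|f(V')-f(V)|\le|\Delta|\le C/\sqrt N$ and
$$
\log\mathbb Ee^{\kappa(f(V')-f(V))}\le\frac\kappa{N\Psi'(b)}+\frac{C\kappa^2}N+\frac C{N^{3/2}}.
$$
If $V>v_0$, Lem. 6(b) gives $V'\ge V/2\ge b$, so $f(V')-f(V)=\Delta$. The same bound then holds by Lem. 6(c) and Jensen's inequality.

The function $v-f(v)$ takes values between $0$ and $b-\Psi(b)/\Psi'(b)$. Its increments telescope within runs, so their total is at most $(K+1)(b-\Psi(b)/\Psi'(b))$. Using $K\Psi(b)=L$, we obtain
$$
\log\mathbb E^t(e^{\kappa\Sigma};\Omega)\le\kappa(G+b_0)+C\kappa^2L+C.
$$
Here $G\ge Lb_0/\Psi(b_0)$. Eq. 13 follows for a small fixed $\kappa$ and large $L$.

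*Proof of (b).* For $x\le1$ we have $\Psi^{-1}(x)\ge x-x^2$. So reducing a larger $K$ to $\lceil L/\delta\rceil$ loses at most a factor $1-\delta$ in $G$. After this reduction, $b=\Psi^{-1}(L/K)$ is bounded away from $0$ and is $O(\log L)$. We use the threshold $(1-\delta)b$ and show that all $K$ updates occur with probability tending to $1$.

Let $i^*$ be the earliest of the $K$th update, the first exit of $R_i$ from $I$, and $n-M$. For $i<i^*$ we have $V_i<b$ and $N_i>L$, so $\Delta_i=o(1)$ uniformly. Telescoping within runs gives
$$
0\le\Xi:=\sum_{i<i^*}\big(\Psi(V_i')-\Psi(V_i)\big)\le K\Psi\big((1-\delta/2)b\big).
$$
By Lem. 6(b) and Eq. 12, the conditional mean of the $i$th term is
$$
1/N_i+O\big(\Psi'(b+1)(1+b)^{3/2}N_i^{-3/2}\big).
$$
Since $\Psi'(b+1)=O(L)$ and $M\ge L$, these means sum to $\tau_{i^*}+o(L)$.

It suffices to consider sequences along which $b\to\infty$ or $b$ is bounded. In the first case $\Xi=o(L)$, so $\mathbb E^t\tau_{i^*}=o(L)$. In the second case $\Xi\le(1-\delta/2)L$ by convexity, and the martingale part of $\Xi$ has variance $O(L)$. In both cases $\mathbb P^t(\tau_{i^*}\ge L-1)\to0$. The probability of an exit from $I$ also tends to zero, by Eq. 8. Hence $i^*$ is the time of the $K$th update with probability tending to $1$. ∎

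*Proof of Thm. 3.* The amount collected is non-negative, so the lower bound follows from Lem. 7(b) with $M=\lceil\log n\rceil$.

For the upper bound, note that $T_n/T_i$ has conditional mean at most $1$ under $\nu_\varphi$. A frequency $R$ in $N$ trials has binomial probability at least $e^{-N\mathrm{KL}(R|\varphi)}/(N+1)$. Hence
$$
\mathbb E^t(T_n/T_i\mid B_1,\dots,B_i)\le(N_i+1)e^{N_i\mathrm{KL}(R_i|\varphi)}.\tag{14}
$$
Let $Y=\log T_n-n\mathrm{KL}(t|\varphi)$ and $M=\lceil(\log\log n)^2\rceil$. Eqs. 9 and 14 at $i=n-M$, Jensen's inequality, and Lem. 7(a) give
$$
\mathbb E^t(Y;\Omega)\le\tfrac12\big((1+\delta)G+1/\kappa\big)+\log(M+1).
$$
Eq. 14 at $i=0$ gives $\mathbb E^te^Y\le n+1$. By Eq. 8, it follows that
$$
\mathbb E^t(Y;\Omega^c)\le\mathbb P^t(\Omega^c)\log(n+1)+1=O(1).
$$
Finally, $G\ge(2+o(1))\log\log n$, so $\log M=o(G)$. Since $\delta$ is arbitrary, the theorem follows. ∎

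### D. Lower Bounds on Endpoint Deviations

Below, $Z$ and the $\eta_j$ are standard normal, $\mathcal E$ is exponential with mean $1$, and all are independent. Put $\gamma_0=\sqrt{2\alpha}$.

We have $|\Phi(z)-1/2-z/\sqrt{2\pi}|\le z^2$. Thus any random variable $U$ with $\mathbb EU=\pm\alpha^{-1/4}$ and $\mathbb EU^2=O(\log^2\alpha)$ satisfies
$$
\mathbb E\,\Phi(U/\gamma_0)=\frac12\pm\frac{1+o(1)}{2\sqrt\pi}\,\alpha^{-3/4}.\tag{15}
$$

**Lemma 8.** *Let $\mu\ge0$, and let $Y\ge0$ be independent of $Z$ with $\mathbb EY^2=O(\log^2\alpha)$. If $\mathbb P((\mu+Z)^2+Y\ge2\alpha)\ge1/2$, then $\mu^2\ge2\alpha-\mathbb EY-o(1)$ as $\alpha\to\infty$.*

*Proof.* The probability is non-decreasing in $\mu$. Since $\sqrt{(1-y)_+}\ge1-y/2-y^2/2$ for $y\ge0$, it is at most
$$
\mathbb E\,\Phi\Big(\mu-\gamma_0+\frac Y{2\gamma_0}\Big)+\frac{\mathbb EY^2}{2\gamma_0^3}+\Phi(-\mu).
$$
By Eq. 15, for large $\alpha$ this is less than $1/2$ at $\mu=\gamma_0-(\mathbb EY/2+\alpha^{-1/4})/\gamma_0$. So $\mu$ exceeds this value. ∎

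If a family achieves a value below $\gamma$, it rejects $\varphi=\theta-\gamma\sigma$ with probability at least $1/2-o(1)$. We bound this probability.

Extend the experiment by unused i.i.d. trials to length $\bar n=\lceil n(1+1/\alpha)\rceil$, and define $N_i$, $R_i$ and $\Delta_i$ with $\bar n$ in place of $n$. Eq. 9 gives
$$
\log T_n\le\Lambda+\frac12\sum_{i<n}\Delta_i,\qquad\Lambda=\bar n\,\mathrm{KL}(R_0|\varphi).\tag{16}
$$
As $n\to\infty$, $2\Lambda$ converges in distribution to $(\mu+Z)^2$, where $\mu=\gamma\sqrt{1+1/\alpha}$. We may assume $\gamma\le\gamma_0$, so that $\mu^2\le\gamma^2+2$. With $\epsilon=\min(\theta,1-\theta)/3$, the probability that $R_0\in[2\epsilon,1-2\epsilon]$ and $R_i\in I$ for all $i\le n$ tends to $1$.

*Lower bound in Thm. 5.* Condition on $S_{\bar n}$ and apply Lem. 7(a) with $M=\bar n-n$. Here $L\to\log(1+\alpha)$. For large $\alpha$, the limit superior of the rejection probability is at most $\mathbb P((\mu+Z)^2+Y\ge2\alpha)$, where
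$$
Y=(1+\delta)G_K(\log(1+\alpha))+\mathcal E/\kappa.
$$
Lem. 8 gives the result, since $\delta$ is arbitrary and $G_K(\log\alpha)\to\infty$ uniformly in $K$. ∎

For scheduled updates we need a finer comparison. Pass to a subsequence along which $n_j/n\to\lambda_j$, where ties between the $\lambda_j$ are now allowed. Let $q_j$ be the $j$th term in Eq. 4, and let $D_j$ be the sum of $\Delta_i/2$ over block $j$.

**Lemma 9.** *Conditional on $S_{\bar n}$ and on the trials up to time $n_j$,*
$$
\mathbb E\min(1,e^{x+D_j})\le\mathbb E\min(1,e^{x+q_j\eta_j^2/2})+o(1)
$$
*as $n\to\infty$, uniformly in $x\in\mathbb R$, in the forecast, and in $R_{n_j}\in I$.*

*Proof.* Let the block have length $m$ and forecast $X$. Use $N,R$ for the values at its start and $N',R'$ for those at its end. By Eq. 10, $D_j=J+\log W$, where $J=N'\mathrm{KL}(R'|R)$ and $W$ is the product of the ratios $\nu_X/\nu_R$ over the block. The hypergeometric variance, the comparison with sampling with replacement, and Eq. 11 give
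$$
\mathbb EJ\le\frac m{N-1},\qquad\mathbb EW\le1,\qquad\mathbb E\sqrt W\le e^{-m(X-R)^2/8}.
$$
If $q_j=0$, then $\mathbb EJ\to0$. The claim follows because $\min(1,e^y)$ is $1$-Lipschitz in $y$, and $\min(1,e^xW)$ is concave and non-decreasing in $W$.

Let $q=q_j>0$. It suffices to consider sequences along which $R$, $x$ and $d=(X-R)\sqrt{m/(R(1-R))}$ converge, the last two possibly to $\pm\infty$. If $x\to\infty$, the right side tends to $1$. If $x\to-\infty$, or if $x$ stays bounded and $|d|\to\infty$, the left side tends to $0$ by the displayed bounds.

In the remaining case, the hypergeometric central limit theorem shows that $(R'-R)\sqrt{N'/(qR(1-R))}$ converges to a standard normal $\eta$. The block sum minus $mR$ equals $-N'(R'-R)$. Taylor expansion therefore shows that $D_j$ converges in distribution to
$$
\tfrac12q\eta^2-d\sqrt{1-q}\,\eta-\tfrac12d^2=\tfrac12\eta^2-\tfrac12\big(\sqrt{1-q}\,\eta+d\big)^2.
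$$
The left side of the claim thus tends to
$$
\frac1{\sqrt{2\pi}}\int\min\left(e^{-y^2/2},\ e^{x-(\sqrt{1-q}\,y+d)^2/2}\right)dy.
$$
The superlevel sets of the two functions are intervals whose lengths do not depend on $d$. Their intersections are longest when the intervals are concentric. Integrating over the levels shows that the integral is largest at $d=0$, where it equals the expectation on the right side. ∎

*Lower bounds in Thm. 4.* By Eq. 16, the rejection probability is at most $\mathbb E\min(1,\exp(\Lambda-\alpha+\sum_jD_j))$. Apply Lem. 9 for $j=K,\dots,0$, each time including the normal terms already introduced in $x$. Since $\min(1,e^y)=\mathbb P(y+\mathcal E\ge0)$, the limit superior is at most
$$
\mathbb P\Big((\mu+Z)^2+\sum_{j=0}^Kq_j\eta_j^2+2\mathcal E\ge2\alpha\Big).
$$
The variable added to $(\mu+Z)^2$ has mean $g(\boldsymbol\lambda)+2$ and variance at most $2g(\boldsymbol\lambda)+4$. Lem. 8 gives
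$$
\gamma^2\ge2\alpha-g(\boldsymbol\lambda)-4-o(1),
$$
uniformly in $K$ and $\boldsymbol\lambda$. For bounded $\alpha$, the lower bound in Eq. 5 is trivial.

The numbers $1-q_j$ have product $1/(1+\alpha)$. Hence
$$
\max_{\boldsymbol\lambda}g(\boldsymbol\lambda)=(K+1)\big(1-(1+\alpha)^{-1/(K+1)}\big)=K(1-\alpha^{-1/K})+O(1),\tag{17}
$$
with the maximum attained when the $q_j$ are equal. The last step holds because both partial derivatives of $K(1-e^{-L/K})$ lie in $[0,1]$. This proves the lower bound in Eq. 6.

For Eq. 7, a block of length $m$ and frequency $x$ adds at most $m\mathrm{KL}(x|\varphi)$ to $\log T$. For distinct $\lambda_j$, twice the sum of these $K+1$ bounds converges to a noncentral chi-square variable with the distribution of $(\gamma+Z)^2+\sum_{j=1}^K\eta_j^2$. Lem. 8 gives $\gamma^2\ge2\alpha-K-o(1)$. ∎

### E. Endpoints of the Retargeted Test

Discard the scheduled times with $\lambda_j>1-1/\alpha$. Let $\lambda_k$ be the last remaining fraction, and redefine $\lambda_{k+1}=1$. In this subsection put
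$$
h_j=\lambda_{j+1}-\lambda_j,\qquad q_j=\frac{h_j}{1-\lambda_j},\qquad Q_j=\sum_{i=j}^{k-1}q_i,\qquad s_j=2\alpha(1-\lambda_j).
$$
In Eq. 4 for the original schedule, term $k$ is at most $1$, and so is the sum of all later terms. Thus $g(\boldsymbol\lambda)-2\le Q_0\le\log\alpha$. Also $s_k\ge2$.

**Lemma 10.** *The retargeted test achieves $\gamma_0$. For large $\alpha$ it achieves a value $\gamma$ with*
$$
\gamma^2\le2\alpha-Q_0+C/\sqrt{s_k}+o(1),
$$
*where $C$ is absolute and the last term is uniform over schedules.*

*Proof. Step 1: the limit in $n$.* For $l\ge0$ and $0<q<1$, let
$$
H_q(x,l)=\frac{qx+\sqrt{q^2x^2+(1-q^2)l^2}}{1+q}.
$$
This is the larger root $y$ of $y((1+q)y-2qx)=(1-q)l^2$, and the other root is non-positive. The function $H_q$ is continuous, positively homogeneous, and non-decreasing in both arguments. Since a root mean square is at least the corresponding mean,
$$
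H_q(x,l)\ge qx+(1-q)l.\tag{18}
$$
For $\mathbf x=(x_0,\dots,x_k)$, define $l_k=\max(x_k,0)$ and $l_j=H_{q_j}(x_j,l_{j+1})$.

Let $\varphi=\theta+O(\sigma)$, and write the frequency in block $j$ as $\varphi+x_j\sigma$, with $\mathbf x$ in a bounded set. While $A_j>0$, put $\ell_j=\sqrt{2A_j/(1-\lambda_j)}$, so $\ell_0=\gamma_0$. For bounded $\ell_j$, the forecast in Eq. 3 is $\varphi+\ell_j\sigma(1+o(1))$. The block then adds $h_j\ell_j(\tilde x_j-\ell_j/2)$ to $\log T$, where $\tilde x_j=x_j+o(1)$ uniformly. Thus
$$
2A_{j+1}=(1-\lambda_j)\,\ell_j\big((1+q_j)\ell_j-2q_j\tilde x_j\big),
$$
which also shows inductively that the $\ell_j$ are bounded. Put $\tilde x_j=x_j$ once $A_j\le0$.

If $\ell_j\le l_j(\tilde{\mathbf x})$, the description of $H_q$ as a root shows that either $A_{j+1}\le0$ or $\ell_{j+1}\le l_{j+1}(\tilde{\mathbf x})$. For the last block, $q_k=1$ and we obtain $A_{k+1}\le0$. The test therefore rejects if $l_0(\tilde{\mathbf x})\ge\gamma_0$.

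Now let $\mathbf x$ refer to $\varphi_0=\theta-\gamma\sigma$. Its coordinates converge to independent normals with mean $\gamma$ and variances $1/h_j$. Suppose that $\max|x_j|<D$ and $l_0(\mathbf x)>\gamma_0+1/D$ for a constant $D$.

Passing to $\varphi=\varphi_0-y\sigma$ adds $y$ to every coordinate. For large $n$, monotonicity and continuity of $l_0$ give rejection for all $0\le y\le D+\gamma_0+1$. For larger $y$, the CH test rejects and Lem. 1 applies. Letting $D\to\infty$, we conclude that
$$
\liminf_n\mathbb P_\theta(\tilde\gamma\le\gamma)\ge\mathbb P(l_0(\mathbf x)>\gamma_0),
$$
where $\mathbf x$ has the limiting normal distribution.

*Step 2: a lower bound on $l_0$.* Divide all $x_j$ and $l_j$ by $\gamma_0$. The event of interest becomes $l_0>1$, and $x_j$ has variance $1/(s_j-s_{j+1})$.

Define $\bar x_k=x_k$ and $\bar x_j=q_jx_j+(1-q_j)\bar x_{j+1}$, and put $u=\bar x_0=(\gamma+Z)/\gamma_0$. Eq. 18 gives $l_0\ge u$, so $\gamma_0$ is achieved.

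The contrasts
$$
\eta_j=\sqrt{q_js_{j+1}}\,(x_j-\bar x_{j+1}),\qquad j<k,
$$
are independent standard normals and are independent of $u$. The difference $\bar x_j-u$ is a linear combination of them, with variance at most $1/s_j$. Define
$$
\Gamma_j=\frac12\sum_{i=j}^{k-1}q_i\eta_i^2,\qquad w_j=|\bar x_{j+1}-u|+\frac{|\eta_j|}{\sqrt{s_{j+1}}}+\frac{\Gamma_{j+1}}{s_{j+1}},
$$
$$
e_j=\left(\tfrac12q_j\eta_j^2(1-2w_j)-\frac{q_j|\eta_j|\Gamma_{j+1}}{\sqrt{s_{j+1}}}\right)_+,\qquad Y_j=\sum_{i=j}^{k-1}e_i.
$$
Then $0\le Y_j\le\Gamma_j$, and $Y_0$ is independent of $u$. We claim that for $1/2\le u\le1$,
$$
l_j\ge\bar x_j+Y_j/s_j.\tag{19}
$$

This holds for $j=k$. For the induction step, write $q=q_j$, $x=x_j$ and $l=\bar x_{j+1}+Y_{j+1}/s_{j+1}\le l_{j+1}$. Then $qx+(1-q)l=\bar x_j+Y_{j+1}/s_j$. If $e_j=0$, Eq. 18 suffices.

Otherwise $w_j<1/2$, so $l>0$. Let $\mu_1=q^2x+(1-q^2)l$ and $\mu_2=\sqrt{q^2x^2+(1-q^2)l^2}$. We have
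$$
\mu_2^2-\mu_1^2=q^2(1-q^2)(x-l)^2,\qquad\mu_2\le l+q|x-l|\le1+2w_j.
$$
Using $\mu_2-\mu_1\ge(\mu_2^2-\mu_1^2)/(2\mu_2)$, we get
$$
\begin{aligned}
s_j\big(H_q(x,l)-qx-(1-q)l\big)&=\frac{s_j(\mu_2-\mu_1)}{1+q}\ \ge\ \frac{s_{j+1}q^2(x-l)^2}{2\mu_2}\\
&\ge\frac{1-2w_j}2\left(\sqrt q\,\eta_j-\frac{qY_{j+1}}{\sqrt{s_{j+1}}}\right)^2\ \ge\ e_j.
\end{aligned}
$$
Since $l_j\ge H_q(x,l)$, Eq. 19 follows.

*Step 3: the median.* By the Cauchy-Schwarz inequality and the independence of $\eta_j$ and $\Gamma_{j+1}$,
$$
\mathbb Ee_j\ge q_j/2-Cq_j(1+Q_{j+1})/\sqrt{s_{j+1}}.
$$
We have $s_{j+1}\ge s_ke^{Q_{j+1}}$. Because $q_j\le1$,
$$
\sum_{j<k}q_j(1+Q_{j+1})e^{-Q_{j+1}/2}\le\sqrt e\int_0^\infty(1+y)e^{-y/2}dy.
$$
Hence $2\mathbb EY_0\ge Q_0-C/\sqrt{s_k}$. Also $\mathbb EY_0^2\le\mathbb E\Gamma_0^2=O(\log^2\alpha)$. From $l_0\ge u$ and Eq. 19,
$$
\mathbb P(l_0>1)\ge\mathbb E\,\Phi(\gamma-\gamma_0+Y_0/\gamma_0)-\Phi(\gamma_0/2-\gamma).
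$$
By Eq. 15, this exceeds $1/2$ for large $\alpha$ when $\gamma=\gamma_0-(\mathbb EY_0-\alpha^{-1/4})/\gamma_0$. Squaring completes the proof. ∎

*Upper bounds in Thm. 4.* Lem. 10 gives Eq. 5, and Eq. 17 then gives Eq. 6. For Eq. 7, take $1-\lambda_j=\alpha^{-j/(K+1)}$ for $j\le K$. Then $k=K$, $Q_0\to K$ and $s_k\to\infty$. ∎

### F. Endpoints with Free Updates

*Upper bound in Thm. 5.* Fix $0<\delta<1/3$ and let $\alpha$ be large. Constants may depend on $\theta$. Put
$$
G=G_K(\log\alpha),\quad G'=(1-3\delta)G,\quad\beta=\sqrt{\alpha/n},\quad d=\lceil\delta G/\beta\rceil,\quad M=\lceil n\log^3(\alpha)/\alpha\rceil.
$$
For each $\varphi$, let the *target* $s=s(\varphi)$ be the least multiple of $d$ in $(n\varphi,n)$ with
$$
n\mathrm{KL}(s/n|\varphi)\ge\alpha-G'/2.
$$
If there is none, use $T=1$. Otherwise, run the threshold rule of Lem. 7(b) as if $S_n$ were going to equal $s$, that is, with $R_i=(s-S_i)/(n-i)$. Cancel all updates from the first time at which $\operatorname{logit}R_i$ is undefined or differs from $\operatorname{logit}(s/n)$ by more than $\beta$. The forecasts depend on $\varphi$ only through its target.

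The inequality $\mathrm{KL}(x|y)\le(\operatorname{logit}x-\operatorname{logit}y)^2/8$ gives $\operatorname{logit}(s/n)\ge\operatorname{logit}\varphi+2\beta$. Every forecast therefore has logit at least $\operatorname{logit}\varphi+\beta$, and $T$ is valid for $\overline{\mathcal B_\varphi}$. Apply Eq. 9 at the last update, or at time $0$ if there is none. For $S_n\ge s$ this gives
$$
\log T_n\ge\alpha-G'/2+\tfrac12(\text{amount collected})+\beta(S_n-s).\tag{20}
$$

Let $\varphi_0=\theta-\gamma\sigma$ and $s_0=s(\varphi_0)$. Every $\varphi\le\varphi_0$ has a target of at most $s_0$. If $S_n>s_0+G/\beta$, Eq. 20 shows that all these nulls are rejected.

Now condition on $S_n=s'\in[s_0,s_0+G/\beta]$. Only targets in $[s'-G/\beta,s_0]$ can fail to give rejection, and there are at most $1+1/\delta$ of them. We show that each collects at least $G'$ with probability $1-o(1)$, where first $n\to\infty$ and then $\alpha\to\infty$.

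Under $\mathbb P^{s/n}$, Doob's inequality and $\operatorname{Var}R_{n-M}\le1/M$ bound the probability of cancellation by time $n-M$ by $C/(M\beta^2)=o(1)$. Lem. 7(b) then gives the assertion under $\mathbb P^{s/n}$, because $\log(n/M)\sim\log\alpha$.

The amount collected depends only on the first $n-M$ trials. Given their sum, these trials have the same distribution under $\mathbb P^{s/n}$ and $\mathbb P^{s'/n}$. The two distributions of the sum are hypergeometric, with asymptotically equal variances of order $M$ and means that differ by at most $G/\beta$. By the local limit theorem, their total variation distance is asymptotically at most
$$
\frac{CG}{\beta\sqrt M}=O\big((\log\alpha)^{-1/2}\big).
$$
This transfers the assertion to $\mathbb P^{s'/n}$.

The window $[s_0,s_0+G/\beta]$ has limiting probability $O(G/\sqrt\alpha)$. Moreover, $s_0\le n\varphi_0+n\sigma(\sqrt{2\alpha-G'}+o(1))+d$. The central limit theorem now gives
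$$
\liminf_n\mathbb P_\theta(\tilde\gamma\le\gamma)\ge\Phi\Big(\gamma-\sqrt{2\alpha-G'}-\frac{C\delta G}{\sqrt\alpha}\Big)-o\Big(\frac G{\sqrt\alpha}\Big),
$$
with $C$ independent of $\delta$. For large $\alpha$, the value $\gamma=\sqrt{2\alpha-G'}+(C+1)\delta G/\sqrt\alpha$ is therefore achieved. Its square is $2\alpha-(1-O(\delta))G$, and $\delta$ is arbitrary. ∎

## References

1. J. Ville, *Étude critique de la notion de collectif* (Gauthier-Villars, 1939).
2. G. Shafer, A. Shen, N. Vereshchagin and V. Vovk, Test martingales, Bayes factors and $p$-values, Statist. Sci. **26**, 84 (2011).
3. Y. Zhang, S. Glancy and E. Knill, Asymptotically optimal data analysis for rejecting local realism, Phys. Rev. A **84**, 062118 (2011).
4. P. Wills, E. Knill, K. Coakley and Y. Zhang, Performance of test supermartingale confidence intervals for the success probability of Bernoulli trials, arXiv:1709.04078 (2017).
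5. W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. **58**, 13 (1963).
6. I. Waudby-Smith and A. Ramdas, Estimating means of bounded random variables by betting, J. R. Stat. Soc. B **86**, 1 (2024).
7. V. Voráček and F. Orabona, STaR-Bets: Sequential target-recalculating bets for tighter confidence intervals, arXiv:2505.22422 (2025).
8. N. W. Koning and S. van Meer, Anytime validity is free: Inducing sequential tests (2026).
9. D. Martinez-Taboada and A. Ramdas, Gaussian-efficient testing by betting on the mean of bounded data, arXiv:2608.21694 (2026).
10. E. O. Taga, S. Oymak and S. Shekhar, Learning to bet for horizon-aware anytime-valid testing, arXiv:2603.19551 (2026).
11. S. Baas, J. ter Schure and J. van Rosmalen, Adaptive clinical trials based on design-optimal e-values with automatic curtailment, arXiv:2605.28653 (2026).
12. T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).
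13. J. Blanchet, K. Leder and P. Glynn, Efficient simulation of light-tailed sums: An old-folk song sung to a faster new tune, in *Monte Carlo and Quasi-Monte Carlo Methods 2008* (Springer, 2009).
14. S. Geiss, Quantitative approximation of certain stochastic integrals, Stoch. Stoch. Rep. **73**, 241 (2002).
15. K. J. Åström and B. Bernhardsson, Comparison of Riemann and Lebesgue sampling for first order stochastic systems, in *Proc. 41st IEEE Conference on Decision and Control* (2002).
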